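# A rate-distortion formula for the likelihood of large hidden Markov models with Poisson and Gaussian emissions. Application to order identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a hidden Markov model with $k$ states can fit $n$ observations, to first order in $n$ and uniformly over all large $k$. For stationary ergodic data, the maximum log-likelihood per observation is flat up to $k=\sqrt n$. It then follows the Legendre transform of a rate-distortion function, taken at slope $\log(n/k)/\log k$. For Gaussian hidden Markov data and unrestricted means the curve has a closed form. The proof rests on a tempered mixture inequality, which stays sharp when parameters outnumber observations. As an application, we characterize the consistent power penalties. We also show that BIC diverges when only non-zero transitions are counted, and stays bounded exactly when its penalty is at least doubled.

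*Key words:* BIC, mixture inequality, order estimation, overfitting, rate-distortion theory

## 1 Introduction

A hidden Markov model (HMM) describes a time series as a finite Markov chain observed through noise. The *order* of the series is the least number of hidden states that produces its law. It is commonly estimated by maximizing $\ell_n(k)-\mathrm{pen}(n,k)$, where $\ell_n(k)$ is the maximum log-likelihood of $n$ observations over models with $k$ states.

Early consistency results required a known bound on the order (Finesso, 1991). For finite alphabets, Kieffer (1993) and Gassiat & Boucheron (2003) dispensed with it. Chambaz, Garivier & Gassiat (2009) did so for Poisson and Gaussian emissions, by comparing $\ell_n(k)$ with the code length of a mixture. Recently, Fuh & Pang (2026) studied BIC for a finite list of nested models under regularity conditions.

Figure 1 of (Chambaz et al., 2009) displays the penalized criterion for $n=1000$ and $k\le 20$. The estimator itself searches over all $k$. *What does the rest of the curve look like?*

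Its two ends are understood. With $n$ states, every observation can have its own mean. With $k\ll\sqrt n$ states, the gain over the true likelihood is $o(n)$, because the redundancy of the model is $O(k^2\log(n/k^2))$. Han, Jiang & Wu (2024) prove this bound for $n\gtrsim k^2$, and match it up to a constant when $n$ exceeds a large power of $k$. For observed Markov chains, the threshold $n\asymp k^2$ is studied in (Tatwawadi et al., 2018). A related trade-off between size and fit, for nondeterministic automata, appears in (Kjos-Hanssen, 2015). Between $\sqrt n$ and $n$ states there are more parameters than observations, and we know of no earlier evaluation of $\ell_n(k)$.

We show that this range is governed by

$$\beta_{nk}=\min\Big\{1,\frac{(\log(n/k))_+}{\log k}\Big\},\qquad \beta_{n1}=1.$$

Almost surely (a.s.), $\ell_n(k)/n$ is close to $\Lambda(\beta_{nk})$, where $-\Lambda(\beta)$ is the least value of "distortion plus $\beta$ times rate" for the source. For instance, let the data be a Gaussian HMM with density $g_0$, and let $I_0$ be the information rate between states and observations. If the fitted means are unrestricted, then for $1/2\le a\le 1$ and $\beta=(1-a)/a$,

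$$\frac{\ell_n(\lfloor n^a\rfloor)-\log g_0(X_1^n)}{n}\longrightarrow(1-\beta)I_0+\frac{1-\beta+\beta\log\beta}{2}\qquad\text{a.s.}$$

The slope has a simple meaning. A state visited $n/k$ times needs at most $n/k$ successors. A chain tailored to the sample can therefore spell a word worth $\log k$ nats while paying only $\log(n/k)$. The difficulty is to show that no model does better, since the likelihood sums over $k^n$ paths and a dense transition matrix is too large to encode.

*Organization of the paper*

Section 2 contains the tempered mixture inequality and its converse (Theorems 1 and 2). Section 3 derives the likelihood curve (Theorems 6 and 7). Section 4 gives two sharp thresholds for order estimators (Theorems 9 and 10). Auxiliary lemmas are proved in Appendices A and B.

## 2 Tempered mixture inequalities

*Models and statements*

Let $\mathcal C$ be a compact interval with non-empty interior. For $m\in\mathcal C$, the emission density $f_m$ is one of the following.

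**Gaussian emission (GE).** $f_m=\phi_{m,\sigma^2}$, the normal density with mean $m$ and known variance $\sigma^2$.

**Poisson emission (PE).** $f_m$ is the Poisson density with mean $m$, and $\mathcal C\subset(0,\infty)$.

We write $\mu$ for the reference measure and its powers, and $[k]=\{1,\dots,k\}$. For $u\in\mathcal C^n$ we set $f_u(x_1^n)=\prod_t f_{u_t}(x_t)$.

A parameter $\theta\in\Theta_k$ consists of the initial law and transition matrix of a chain $\{Z_t\}_{t\ge1}$ on $[k]$, and of means $m_1,\dots,m_k\in\mathcal C$. With $M_t=m_{Z_t}$,

$$g_\theta(x_1^n)=\sum_u P_\theta\{M_1^n=u\}f_u(x_1^n),\qquad \ell_n(k)=\sup_{\theta\in\Theta_k}\log g_\theta(X_1^n).$$

The function $\ell_n$ is non-decreasing, and constant for $k\ge n$. Chambaz et al. fix the law of a state $Z_0$ instead. Their maximum log-likelihood lies between $\ell_n(k-1)-\log k$ and $\ell_n(k)$, so it has the same limiting curve.

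For a finitely supported probability $\nu$ on $\mathcal C^n$ and $0<\beta\le1$, define the *tempered mixture*

$$g_{\nu,\beta}(x)=\Big(\sum_u\nu(u)f_u(x)^{1/\beta}\Big)^{\beta},\qquad g_{\nu,0}(x)=\max_u f_u(x).$$

Such maxima always run over the support of the measure. Clearly

$$\max_u\{\log f_u(x)+\beta\log\nu(u)\}\le\log g_{\nu,\beta}(x).\tag{1}$$

**Theorem 1 (tempered mixture inequality).** *There are constants $c,n_0$ with the following property. For all $n\ge n_0$ and $k\ge1$, there is a finitely supported probability $Q_{nk}$ on $\mathcal C^n$ such that, for every $x=x_1^n$,*

$$\sup_{\theta\in\Theta_k}\log g_\theta(x)\le\max_u\{\log f_u(x)+\beta_{nk}\log Q_{nk}(u)\}+cn\frac{(\log\log n)^2}{\sqrt{\log n}}.\tag{2}$$

A *code* is a positive probability $Q$ on a finite set of words $\mathcal B\subset\mathcal C^b$. The *cost* $S_Q(u)$ of $u\in\mathcal C^n$ is the least value of $-\sum_{t\le N}\log Q(v_t)$ over concatenations $v_1\cdots v_N$ of $N\le n$ words that contain $u$ as a contiguous substring. Finite costs are $O(n)$.

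Let $D(\theta)$ be the number of positive entries of the transition matrix of $\theta$.

**Theorem 2 (converse).** *Fix a code $Q$. Let $k=k_n\to\infty$ with $\beta_{nk}\to\beta$. For every $u\in\mathcal C^n$ of finite cost, there is $\theta\in\Theta_k$ such that*

$$\log g_\theta(x)\ge\log f_u(x)-\beta S_Q(u)-o(n)\quad\text{for all }x.\tag{3}$$

*If $\beta<1$ and $k\le n$, one can also ensure $D(\theta)\le k+(1+o(1))S_Q(u)/\log k$. The remainders are uniform in $u$ and $x$.*

*Comment*

An ordinary mixture inequality bounds $\sup_\theta\log g_\theta-\log q$ for some density $q$. The least possible uniform bound is $R_{nk}=\log\int\sup_{\Theta_k}g_\theta\,d\mu$ (Shtarkov, 1987). The two theorems identify it to first order.

**Corollary 3.** *If $k\to\infty$ and $\beta_{nk}\to\beta$, then*

$$\frac{R_{nk}}{n}\to\kappa(\beta):=\sup_\nu\log\int g_{\nu,\beta}\,d\mu,$$

*where $\nu$ ranges over finitely supported probabilities on $\mathcal C$.*

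For $0<\beta<1$, $\kappa(\beta)/(1-\beta)$ is the Rényi capacity of order $1/\beta$ of the channel $m\mapsto f_m$ (Sibson, 1969).

We need two lemmas, proved in Appendix A. Let $\mathcal A_r$ be the regular grid of $r\ge2$ points in $\mathcal C$, endpoints included. A *ranking* of a finite set $\mathcal E$ is a bijection $\mathrm{rk}:\mathcal E\to\{1,\dots,|\mathcal E|\}$.

**Lemma 4.** *There is a constant $c_0$ such that, for all $r\ge2$ and $m\in\mathcal C$, some probability $w_m$ on $\mathcal A_r$ satisfies $f_m\le e^{c_0/r}\sum_a w_m(a)f_a$ everywhere.*

**Lemma 5.** *Let $P$ be a probability on a finite set $\mathcal E$. There is a random ranking such that, for every $F:\mathcal E\to(0,\infty)$ and $y\ge1$,*

$$\Pr\Big\{\max_{e}\frac{F(e)}{\mathrm{rk}(e)}<\frac{PF}{y}\Big\}\le \exp(1-y),\qquad \mathbb E\log\max_e\frac{F(e)}{\mathrm{rk}(e)}\ge\log PF-1,$$

*where $PF=\sum_eP(e)F(e)$.*

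Lemma 5 is a form of a familiar device, which describes an object by its position in a random list (Kontoyiannis & Zhang, 2002; Li & El Gamal, 2018). We shall attach one list to each hidden state and reuse it at every visit.

*Proofs of Theorems 1 and 2 and Corollary 3*

**Proof of Theorem 1.** Put $r=\lceil\log n\rceil$ and $\mathcal A=\mathcal A_r$. Fix $\theta$ and $x$. Given the hidden chain, draw independent labels $U_t$ with laws $w_{M_t}$. By Lemma 4,

$$g_\theta(x)\le e^{c_0n/r}\,E_\theta f_{U_1^n}(x).\tag{4}$$

If $k>n/\log^2n$, then $\beta_{nk}=O(\log\log n/\log n)$, and (2) holds with the uniform law on $\mathcal A^n$. Otherwise set

$$d=\Big\lfloor\frac n{k\log^2n}\Big\rfloor,\qquad L=\lceil\sqrt{\log n}\rceil,\qquad T=\lceil n/L\rceil,\qquad\mathcal E=\mathcal A^L\times[k].$$

*Step 1: from the sum over paths to one path.* Cut $x$ into $T$ blocks of length $L$, the last possibly shorter. For $v\in\mathcal A^L$, let $F_t(v)$ be the density of the $t$-th block under the means $v$, surplus letters being ignored. Let $P_i$ be the law on $\mathcal E$ of $(U_1^L,Z_{L+1})$ given $Z_1=i$. Define

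$$V_{T+1}\equiv1,\qquad V_t(i)=\sum_{(v,j)\in\mathcal E}P_i(v,j)F_t(v)V_{t+1}(j).$$

By the Markov property, $E_\theta f_{U_1^n}(x)\le\max_iV_1(i)$.

Apply Lemma 5 to each $P_i$, with $y=2+\log(kT)$. Since $kT\exp(1-y)<1$, there exist rankings $\mathrm{rk}_1,\dots,\mathrm{rk}_k$ such that, for all $i$ and $t$ simultaneously,

$$V_t(i)\le y\max_{(v,j)\in\mathcal E}\frac{F_t(v)V_{t+1}(j)}{\mathrm{rk}_i(v,j)}.$$

Start from a maximizer $i_1$ of $V_1$, and choose successive maximizers $(v_t,i_{t+1})$ in this display. Let $J_t=\mathrm{rk}_{i_t}(v_t,i_{t+1})$, and let $u$ be the first $n$ letters of $v_1\cdots v_T$. With (4), we get

$$\log g_\theta(x)\le\log f_u(x)-\sum_{t\le T}\log J_t+T\log y+c_0n/r.\tag{5}$$

*Step 2: encoding the path.* Let $H=\sum_{j\le d}1/j$. We define a law $Q_0$ on $\mathcal A^n$ that depends on neither $\theta$ nor $x$. Draw a table $\Gamma:[k]\times[d]\to\mathcal E$ and an initial state, uniformly and independently. Then make $T$ moves. From state $i$:

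- with probability $1/2$, draw $J\in[d]$ with probabilities $1/(HJ)$ and take $(v,j)=\Gamma(i,J)$;
- with probability $1/2$, draw $(v,j)$ uniformly in $\mathcal E$.

In both cases, output $v$ and go to state $j$. Keep the first $n$ letters.

Some table satisfies $\Gamma(i,\mathrm{rk}_i(e))=e$ whenever $\mathrm{rk}_i(e)\le d$. With this table, follow the path of Step 1, using the first kind of move when $J_t\le d$ and the second otherwise. This shows that

$$-\log Q_0(u)\le kd\log|\mathcal E|+\log k+T\log(2H)+\sum_{t:J_t\le d}\log J_t+\sum_{t:J_t>d}\log|\mathcal E|.$$

Let $\beta'=\min\{1,\log(d+1)/\log|\mathcal E|\}$. After multiplication by $\beta'$, each term of the last two sums is at most $\log J_t$.

Write $\eta_n=\log\log n/\sqrt{\log n}$. Since $\log|\mathcal E|=O(\log n)$, the first three terms are $O(n\eta_n)$. So are the last two terms of (5). Hence

$$\log g_\theta(x)\le\log f_u(x)+\beta'\log Q_0(u)+O(n\eta_n).\tag{6}$$

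*Step 3: adjusting the slope.* If $k\le n^{1/3}$, then $\beta'=1$ for large $n$. Otherwise use

$$\log(d+1)\ge\log(n/k)-2\log\log n,\qquad\log|\mathcal E|=\log k+L\log r.$$

In both cases $(\beta_{nk}-\beta')_+=O(\eta_n)$.

Let $Q_{nk}$ be the average of $Q_0$ and the uniform law on $\mathcal A^n$. Then

$$\beta'\log Q_0(u)\le\beta_{nk}\log Q_{nk}(u)+(\beta_{nk}-\beta')_+\log(2r^n)+\log2.$$

Together with (6), this gives (2). □

**Proof of Theorem 2.** Since $g_\theta\ge P_\theta\{M_1^n=u\}f_u$, it suffices to make $u$ likely. We may use fewer than $k$ states and make the unused ones absorbing. The chain is started at the state that spells the first letter of $u$.

If $\beta=1$ or $|\mathcal B|=1$, take the chain with $b|\mathcal B|$ states that spells independent words of law $Q$.

Otherwise we may assume $k\le n$, and then $k>\sqrt n$ eventually. Put $B=k/\log^2n$ and $d=\lceil n/B\rceil$. Then $\log B\sim\log k$ and $\log d/\log B\to\beta$.

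Take a concatenation $v_1\cdots v_N$ of least cost containing $u$. Parse it as in (Tunstall, 1967): a phrase ends as soon as the product of the $Q$-probabilities of its words is at most $1/B$. Complete the last phrase arbitrarily.

The possible phrases form a prefix-free set, and each has probability at least $(\min Q)/B$. So there are $O(B)$ of them. Each has $O(\log n)$ letters, because $\max Q<1$. The number $T$ of phrases in the parsing satisfies $T\le n$ and $T-1\le S_Q(u)/\log B$.

Divide the occurrences of each phrase into as few groups of size at most $d$ as possible. There are at most $O(B)+T/d=O(B)$ groups. Give each group its own deterministic path of states spelling its phrase. This uses $O(B\log n)=o(k)$ states.

At the end of such a path, the chain picks an occurrence in the group uniformly. It then enters the path of the group containing the next phrase of the parsing, the last phrase being followed by the first. Every transition required by the parsing has probability at least $1/d$, so

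$$\log P_\theta\{M_1^n=u\}\ge-(T-1)\log d\ge-\beta S_Q(u)-o(n).$$

Finally, $D(\theta)\le k+T-1$. □

Lemma 5 also turns a tempered mixture into a code. Let $\nu$ have finite support $\mathcal B\subset\mathcal C^b$. Take the random ranking associated with $\nu$, and let $Q(v)$ be proportional to $1/\mathrm{rk}(v)$. Set

$$G_Q(x)=\max_{v\in\mathcal B}\{\log f_v(x)+\beta\log Q(v)\}.$$

The lemma, with $F(v)=f_v(x)^{1/\beta}$, gives for every $x=x_1^b$

$$\mathbb E\,G_Q(x)\ge\log g_{\nu,\beta}(x)-1-\log(1+\log|\mathcal B|).\tag{7}$$

For $\beta=0$ this is trivial.

**Proof of Corollary 3.** We have $\kappa\le\kappa(0)=\log\int\sup_mf_m\,d\mu<\infty$. As a finite-valued supremum of continuous convex functions on $[0,1]$, $\kappa$ is continuous.

Let $\nu$ be a finitely supported law on $\mathcal C^n$ and $\beta>0$. Then

$$g_{\nu,\beta}(x_1^n)=g_{\nu',\beta}(x_1^{n-1})\,g_{\nu'',\beta}(x_n),$$

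where $\nu'$ is the marginal of $\nu$, and $\nu''$ is a law on $\mathcal C$ depending on $x_1^{n-1}$. Induction gives the classical bound $\int g_{\nu,\beta}\,d\mu\le e^{n\kappa(\beta)}$, which is also clear for $\beta=0$. By (1) and (2), $R_{nk}\le n\kappa(\beta_{nk})+o(n)$.

Conversely, fix $\nu$ on $\mathcal C$ and apply (7) to $\nu^{\otimes b}$. By Jensen's inequality, some code satisfies

$$\log\int e^{G_Q}d\mu\ge b\log\int g_{\nu,\beta}\,d\mu-O(\log b).$$

Apply (3) with the best word on each complete block of $x$, and a fixed word on the remainder. Integration gives $\liminf R_{nk}/n\ge b^{-1}\log\int e^{G_Q}d\mu$. Let $b\to\infty$ and optimize over $\nu$. □

## 3 The likelihood curve

Let $\{X_t\}$ be stationary and ergodic with $EX_1^2<\infty$, and with values in the non-negative integers in example **PE**. Then $\sup_m|\log f_m(X_1)|$ is integrable. For $0\le\beta\le1$, set

$$\Lambda(\beta)=\sup_{b,\nu}\frac1bE\log g_{\nu,\beta}(X_1^b)=\sup_{b,U}\frac1b\Big\{E\log f_U(X_1^b)-\beta I(X_1^b;U)\Big\}.\tag{8}$$

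Here $\nu$ is a finitely supported law on $\mathcal C^b$, $U$ is a random variable taking finitely many values in $\mathcal C^b$, and $I$ is mutual information. The two expressions agree by the Gibbs formula

$$\log g_{\nu,\beta}(x)=\max_{\rho\ll\nu}\Big\{\sum_v\rho(v)\log f_v(x)-\beta K(\rho,\nu)\Big\},$$

where $K$ is the Kullback–Leibler divergence.

Thus $-\Lambda(\beta)=\inf_R\{\mathsf D(R)+\beta R\}$, where $\mathsf D$ is the distortion-rate function of the process for the distortion $-\log f_m(x)$ (Berger, 1971). By (8), $\Lambda$ is a finite-valued supremum of non-increasing affine functions. It is therefore convex, non-increasing and continuous on $[0,1]$.

**Theorem 6 (ergodic data).** *For any sequence $\underline k_n\to\infty$, almost surely,*

$$\sup_{k\ge\underline k_n}\Big|\frac{\ell_n(k)}n-\Lambda(\beta_{nk})\Big|\longrightarrow0.$$

We say that the data are an *ergodic HMM* if their law is $P_0=P_{\theta_0}$ for a stationary irreducible chain. In that case $g_0=g_{\theta_0}$, and $k_0$ is the least $k$ such that $P_0\in\{P_\theta:\theta\in\Theta_k\}$.

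**Theorem 7 (HMM data).** *Let the data be an ergodic HMM, and put $\Delta(\beta)=\Lambda(\beta)-\Lambda(1)$. Then $\Delta$ is strictly decreasing on $[0,1]$ and, almost surely,*

$$\sup_{k\ge k_0}\Big|\frac{\ell_n(k)-\log g_0(X_1^n)}n-\Delta(\beta_{nk})\Big|\longrightarrow0.\tag{9}$$

*In example **GE**, (9) also holds for $\mathcal C=\mathbb R$. In that case, with $I_0=\lim_n I(Z_1^n;X_1^n)/n$,*

$$\Delta(\beta)=(1-\beta)I_0+\tfrac12(1-\beta+\beta\log\beta).\tag{10}$$

So $1/2$ is the exact exponent at which overfitting becomes linear in $n$, for every true ergodic HMM. On Gaussian white noise with unrestricted means, $n^{2/3}$ states gain $(1-\log2)/4$ nats per observation.

Mixtures with independent observations show no such effect. By Lemma 4, their log-likelihood is at most $\ell_n(r)+c_0n/r$ for every $r$, whatever the number of components.

The proof of Theorem 6 uses the following form of the lossy source coding theorem.

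**Lemma 8.** *For $\beta\in[0,1]$ and $\varepsilon>0$, there is a code $Q$ such that, almost surely,*

$$\liminf_n\frac1n\max_{u:\,S_Q(u)<\infty}\{\log f_u(X_1^n)-\beta S_Q(u)\}\ge\Lambda(\beta)-\varepsilon.$$

**Proof of Lemma 8.** Choose $(b,\nu)$ within $\varepsilon/2$ of the supremum in (8). Replacing it by $(jb,\nu^{\otimes j})$ preserves this, while the loss in (7) is $O(\log j)$. Hence some code, with word length again denoted by $b$, satisfies $EG_Q(X_1^b)\ge b(\Lambda(\beta)-\varepsilon)$.

Cut $X_1^n$ into blocks of length $b$, using each of the $b$ possible offsets. The sums of $G_Q$ over complete blocks have average

$$\frac1b\sum_{t\le n-b+1}G_Q(X_t^{t+b-1}).$$

By the ergodic theorem, this is at least $n(\Lambda(\beta)-\varepsilon)-o(n)$ a.s. Take the best offset, the best word on each complete block, and any word on the incomplete ones. The latter contribute $o(n)$, since $\max_{t\le n}\sup_m|\log f_m(X_t)|=o(n)$ a.s. □

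**Proof of Theorem 6.** By Lemma 8 and Theorem 2,

$$\liminf_n\ell_n(k_n)/n\ge\Lambda(\beta)\quad\text{a.s., whenever }k_n\to\infty\text{ and }\beta_{nk_n}\to\beta.\tag{11}$$

Now fix $\beta\in[0,1]$ and let $k_n(\beta)=\lfloor n^{1/(1+\beta)}\rfloor$. Along this sequence, $\beta_{nk}\ge\beta$ and $\beta_{nk}\to\beta$. Let $Q_n$ be the corresponding law from Theorem 1, with an arbitrary finitely supported choice for $n<n_0$.

We need an almost sure converse for lossy coding, of the kind proved in (Kieffer, 1991). Here is a direct argument. Define

$$W_n=\sum_{j\ge1}\ \sum_{n_1+\dots+n_j=n}\ \bigotimes_{i\le j}\frac{Q_{n_i}}{n_i(n_i+1)}.$$

The mass of $W_n$ is a renewal probability, so it is at most $1$. Moreover,

$$W_n\ge \frac{Q_n}{n(n+1)},\qquad W_{n+n'}(uu')\ge W_n(u)W_{n'}(u').$$

The process

$$Y_n=\max_u\{\log f_u(X_1^n)+\beta\log W_n(u)\}$$

is therefore integrable and superadditive. By (1) and (8), $EY_n\le n\Lambda(\beta)$. Kingman's (1968) theorem gives $Y_n/n\to\sup_nEY_n/n\le\Lambda(\beta)$ a.s. Theorem 1 gives $\ell_n(k_n(\beta))\le Y_n+o(n)$. With (11),

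$$\ell_n(k_n(\beta))/n\to\Lambda(\beta)\quad\text{a.s.}\tag{12}$$

It remains to make the convergence uniform. We may assume $\underline k_n\le\sqrt n$. Then (11) and (12) also give $\ell_n(\underline k_n)/n\to\Lambda(1)$.

Both $\ell_n(k)/n$ and $\Lambda(\beta_{nk})$ are non-decreasing in $k$ and constant for $k\ge n$. For any integer $J$, their difference tends to zero at $\underline k_n$ and at each $k_n(j/J)$, $0\le j\le J$. So their uniform distance has upper limit at most $\max_{j<J}\{\Lambda(j/J)-\Lambda((j+1)/J)\}$. Let $J\to\infty$. □

**Proof of Theorem 7.** The entropy rate is $h=\inf_b\{-b^{-1}E\log g_0(X_1^b)\}$. The Shannon–McMillan–Breiman theorem for HMMs (Leroux, 1992) states that $n^{-1}\log g_0(X_1^n)\to-h$ a.s. Every $g_{\nu,1}$ is a density and $g_0$ is one of them, so $\Lambda(1)=-h$. Since $\ell_n(k)\ge\log g_0(X_1^n)$ for $k\ge k_0$, Theorem 6 and monotonicity give (9).

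*Strict decrease.* Fix $0<\beta<1$. For each true mean $m$, choose $m'\ne m$ in $\mathcal C$ and set $\nu_m=(1-\varepsilon)\delta_m+\varepsilon\delta_{m'}$. The quantity

$$\gamma_m=\int f_m\log\frac{g_{\nu_m,\beta}}{f_m}\,d\mu$$

vanishes at $\varepsilon=0$. Its right derivative there is $\beta\{\int(f_{m'}/f_m)^{1/\beta}f_m\,d\mu-1\}$, which is positive by Jensen's inequality. Fix $\varepsilon$ so that all $\gamma_m$ are positive.

Let $\nu=\sum_uP_0\{M_1^b=u\}\bigotimes_t\nu_{u_t}$. By concavity of $y\mapsto y^\beta$,

$$g_{\nu,\beta}(x)\ge g_0(x)\,E\Big[\prod_{t\le b}\frac{g_{\nu_{M_t},\beta}(X_t)}{f_{M_t}(X_t)}\ \Big|\ X_1^b=x\Big].$$

Take logarithms, apply Jensen's inequality and integrate. This gives

$$E\log g_{\nu,\beta}(X_1^b)\ge E\log g_0(X_1^b)+bE\gamma_{M_1}.$$

Hence $\Delta(\beta)\ge E\gamma_{M_1}>0$. A convex function on $[0,1]$ that vanishes at $1$ and is positive on $(0,1)$ is strictly decreasing.

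*Unrestricted Gaussian means.* If $\bar m$ is the projection of $m$ on $[-A,A]$, then

$$\phi_{m,\sigma^2}(x)\le\phi_{\bar m,\sigma^2}(x)\exp\{(|x|-A)_+^2/(2\sigma^2)\}.\tag{13}$$

So replacing $\mathbb R$ by $[-A,A]$ changes $\ell_n(k)/n$ and $\Lambda(\beta)$ by at most $E(|X_1|-A)_+^2/(2\sigma^2)+o(1)$, uniformly in $k$ and $\beta$. Letting $A\to\infty$ extends (9).

For $\beta>0$, direct computation gives

$$\log g_{\nu,\beta}=b\Big\{\frac\beta2\log\beta-\frac{1-\beta}2\log(2\pi\sigma^2)\Big\}+\beta\log\big(\nu*\phi_{0,\beta\sigma^2}^{\otimes b}\big).$$

The last logarithm is that of a density, so its expectation is at most $E\log g_0(X_1^b)$. This bound is the supremum over $\nu$. Indeed, $g_0=\nu^**\phi_{0,\beta\sigma^2}^{\otimes b}$, where $\nu^*$ is the law of $M_1^b$ plus Gaussian white noise of variance $(1-\beta)\sigma^2$. By (13) and Lemma 4, used with variance $\beta\sigma^2$, one can replace $\nu^*$ by a finitely supported law at an arbitrarily small loss. Therefore

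$$\Lambda(\beta)=\frac\beta2\log\beta-\frac{1-\beta}2\log(2\pi\sigma^2)-\beta h.$$

Since $I_0=h-\frac12\log(2\pi e\sigma^2)$, this is (10). The case $\beta=0$ follows by continuity. □

## 4 Application to order identification

In this section $\mathcal C$ is compact and the data are an ergodic HMM of order $k_0$. Let $\widehat k_n^{\rm ML}$ maximize $\ell_n(k)-\mathrm{pen}(n,k)$ over all $k\ge1$.

The penalty of (Chambaz et al., 2009) grows like $k^3\log n$. Our first result says exactly how far growth in $k$ can be traded for polynomial growth in $n$.

**Theorem 9 (power penalties).** *Let $\mathrm{pen}(n,k)=\lambda k^\gamma n^\delta$, with $\lambda,\gamma>0$ and $0<\delta<1$.*

*(i) If $\gamma+2\delta\ge2$, then $\widehat k_n^{\rm ML}=k_0$ eventually a.s.*

*(ii) If $\gamma+2\delta<2$, then $\log\widehat k_n^{\rm ML}/\log n\to\min\{1,(1-\delta)/\gamma\}$ a.s.*

For example, $\lambda k\sqrt n$ is consistent however small $\lambda$ is, whereas $\lambda kn^{0.49}$ fails for every ergodic HMM.

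In applied work on Markov models, parameters estimated to be zero are sometimes left out of the BIC count (see Berchtold & Raftery, 2002). A parameter $\theta\in\Theta_k$ then has $k$ means and $D(\theta)-k$ free transition probabilities, so its dimension is $D(\theta)$. Let $\widetilde\theta_n$ maximize

$$\log g_\theta(X_1^n)-\lambda D(\theta)\log n\tag{14}$$

over $\bigcup_k\Theta_k$, and let $\widetilde k_n$ be its number of states. A maximizer exists because each $\Theta_k$ is compact, $D$ is lower semicontinuous, and $D\ge k$ on $\Theta_k$. BIC corresponds to $\lambda=1/2$.

**Theorem 10 (counting non-zero transitions).**

*(i) If $\lambda\ge1$, then $\widetilde k_n\le D(\widetilde\theta_n)\le2D(\theta_0)+6$ eventually a.s.*

*(ii) If $0<\lambda<1$, then $\liminf\log\widetilde k_n/\log n\ge1/(1+\lambda)$ a.s.*

This version of BIC thus selects at least $n^{2/3-o(1)}$ states, even on pure noise. Part (i) asserts boundedness only; we do not claim that $\widetilde k_n\to k_0$.

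Both proofs use the following observation. For each $n$, take at most $n$ non-negative integrable functions $F$ of $x_1^n$. By Markov's inequality and the Borel–Cantelli lemma, eventually a.s. all of them satisfy

$$\log F(X_1^n)-\log g_0(X_1^n)\le\log\int F\,d\mu+3\log n.\tag{15}$$

**Proof of Theorem 9.** (i) For fixed $k$ the penalty is $o(n)$, so Lemma 12 in Appendix B excludes underestimation.

For $k>k_0$, the difference $\mathrm{pen}(n,k)-\mathrm{pen}(n,k_0)$ is at least a fixed fraction of $\mathrm{pen}(n,k)$. With $y=k^2/n$, we also have $k^\gamma n^\delta\ge ny^{1-\delta}$. It therefore suffices to show that

$$\rho_{nk}=\frac{\ell_n(k)-\log g_0(X_1^n)}{ny^{1-\delta}}$$

tends to zero a.s., uniformly in $k>k_0$. Fix $0<\varepsilon<1$.

- For $y\le\varepsilon$, Lemma 11 and (15) give $\rho_{nk}\le y^\delta\{\frac12\log(1+3/y)+c_1\}+3n^{-\delta}\log n$.
- For $\varepsilon<y\le1/\varepsilon$, we have $\beta_{nk}\to1$ uniformly. So $\rho_{nk}\to0$ uniformly, by (9).
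- For $y>1/\varepsilon$, (9) gives $\rho_{nk}\le(\Delta(0)+o(1))\varepsilon^{1-\delta}$.

Let $\varepsilon\to0$.

(ii) Put $a^*=\min\{1,(1-\delta)/\gamma\}$, which exceeds $1/2$. We have $\widehat k_n^{\rm ML}\le n$. Comparison with $k_0$ and (9) give $\mathrm{pen}(n,\widehat k_n^{\rm ML})=O(n)$. Hence $\widehat k_n^{\rm ML}=O(n^{a^*})$.

Now let $1/2<a<a'<a^*$. The penalty of $\lfloor n^{a'}\rfloor$ is $o(n)$. By Theorem 7, $\{\ell_n(\lfloor n^{a'}\rfloor)-\ell_n(\lfloor n^a\rfloor)\}/n$ has a positive limit. So $\lfloor n^{a'}\rfloor$ eventually beats every $k\le n^a$. □

**Proof of Theorem 10.** (i) If $D(\theta)=D$, then $\theta$ has at most $D$ states. Its set of positive transitions is one of at most $\binom{D^2}{D}\le(eD)^D$ subsets of $[D]^2$, and determines the number of states. By Lemma 11, there is a constant $c_2$ such that, for $D\le n$,

$$\log\int\sup_{D(\theta)=D}g_\theta\,d\mu\le D\log n-\frac D2\log\frac nD+c_2D.\tag{16}$$

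Write $\widetilde D=D(\widetilde\theta_n)$ and $D_0=D(\theta_0)$, and consider those $n$ for which $\widetilde D\ge D_0$. Since $\lambda\ge1$, optimality gives

$$(\widetilde D-D_0)\log n\le\log g_{\widetilde\theta_n}(X_1^n)-\log g_0(X_1^n).$$

The right side is $O(n)$ by (9), so $\widetilde D=O(n/\log n)$. Then (15) and (16) yield

$$\widetilde D\Big\{\frac12\log\frac n{\widetilde D}-c_2\Big\}\le(D_0+3)\log n.$$

The factor in braces tends to infinity, so $\widetilde D=O(\log n)$. That factor is therefore equivalent to $\frac12\log n$. As $\widetilde D$ is an integer, $\widetilde D\le2D_0+6$ eventually.

(ii) Take the code $Q$ given by Lemma 8 at slope $\lambda$. Apply Theorem 2 with $k=\lfloor n/\log^2n\rfloor$, for which $\beta_{nk}\to0$. For every $u$ of finite cost, we obtain $\theta$ such that

$$\log g_\theta\ge\log f_u-o(n),\qquad D(\theta)\log n\le S_Q(u)+o(n).$$

Since $\varepsilon$ in Lemma 8 is arbitrary, the maximum of (14) is at least $n\Lambda(\lambda)-o(n)$ a.s. The same bound then holds for $\ell_n(\widetilde k_n)$.

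For $\lambda<\beta\le1$, (12) and Theorem 7 give $\ell_n(k_n(\beta))/n\to\Lambda(\beta)<\Lambda(\lambda)$. Hence $\widetilde k_n>k_n(\beta)$ eventually. Let $\beta\downarrow\lambda$. □

## A Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $s=O(1/r)$ be the mesh of the grid.

In example **PE**, let $w_m$ be the point mass at the least grid point $a\ge m$. Then $f_m\le e^{s}f_a$.

In example **GE**, let $w_m$ be the law with mean $m$ on the two neighbouring grid points. Then

$$\sum_aw_m(a)\log f_a=\log f_m-\frac{\mathrm{Var}(w_m)}{2\sigma^2}\ge\log f_m-\frac{s^2}{8\sigma^2},$$

and Jensen's inequality concludes. □

**Proof of Lemma 5.** Draw $e_1,e_2,\dots$ independently from $P$. Rank the elements by first appearance, placing last those that never appear. Then $\mathrm{rk}(e_j)\le j$.

Put $\xi_j=yF(e_j)/PF$. The event in the lemma implies $\xi_j<j$ for every $j$. Its probability is thus at most

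$$\prod_{j\ge1}(1-\Pr\{\xi_1\ge j\})\le\exp(-\mathbb E\lfloor\xi_1\rfloor)\le\exp(1-y).$$

Consequently, $\mathbb E\big(\log PF-\log\max_eF(e)/\mathrm{rk}(e)\big)_+\le\int_1^\infty\exp(1-y)\,dy/y\le1$. □

## B Two lemmas on smaller models

These lemmas are variants of known results. We prove them in the form used above.

**Lemma 11.** *Let $\mathcal T\subset[k]^2$ have $D$ elements, with at least one in each row. Let $\Theta(\mathcal T)$ be the set of $\theta\in\Theta_k$ whose transition probabilities vanish outside $\mathcal T$. For a constant $c_1$,*

$$\log\int\sup_{\theta\in\Theta(\mathcal T)}g_\theta(x_1^n)\,d\mu\le\frac D2\log\Big(1+\frac{3n}D\Big)+c_1D.$$

**Proof.** We use the following bound from (Davisson et al., 1981). For a string of length $N$ on $d$ letters, the ratio of its largest i.i.d. probability to its Dirichlet$(\frac12,\dots,\frac12)$ mixture probability is at most

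$$\frac{\Gamma(N+d/2)\Gamma(1/2)}{\Gamma(d/2)\Gamma(N+1/2)}=\prod_{j=0}^{N-1}\Big(1+\frac{d-1}{2j+1}\Big).$$

By comparison with an integral, the logarithm of this ratio is at most

$$\log d+\frac{d-1}2+\frac{d-1}2\log\Big(1+\frac{2N}{d-1}\Big),$$

which is read as $0$ when $d=1$.

Next, $\int\sup_m\prod_{t\le N}f_m(x_t)\,d\mu=O(\sqrt{1+N})$. Indeed, by sufficiency this integral equals $1+\mathrm{length}(\mathcal C)\sqrt{N/(2\pi\sigma^2)}$ in example **GE**. It is at most $2+\sum_{1\le s\le N\max\mathcal C}(2\pi s)^{-1/2}$ in example **PE**.

Now write $g_\theta$ as a sum over hidden paths, maximize each term, and integrate. Let $d_i$ be the size of row $i$ of $\mathcal T$. Consider a path with $n_i$ visits to state $i$. Its contribution is at most its probability under the row-wise Dirichlet mixture with uniform start, multiplied by

$$\exp\Big\{\sum_i\Big[\frac{d_i-1}2\log\Big(1+\frac{2n_i}{d_i-1}\Big)+\frac12\log(1+n_i)\Big]+c_1D\Big\}.$$

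By concavity, the sum over $i$ is at most $\frac D2\log(1+3n/D)$. The mixture probabilities of the paths sum to one. □

**Lemma 12 (after Leroux, 1992).** *If the data are an ergodic HMM and $k<k_0$, then $\limsup_n\ell_n(k)/n<-h$ a.s.*

**Proof.** Let $\bar g_\theta(x)=\max_ig_\theta(x\mid Z_1=i)$. This function dominates $g_\theta$ and is submultiplicative under concatenation. We claim that each $\theta\in\Theta_k$ satisfies $E\log\bar g_\theta(X_1^b)<-bh$ for some $b$.

Suppose not, and let $\theta'$ be $\theta$ with uniform initial law. Since $\bar g_\theta\le kg_{\theta'}$ and $E\log g_0(X_1^b)\le-bh$, we get $E\log(g_0/g_{\theta'})(X_1^b)\le\log k$ for all $b$. Hence $P_0\ll P_{\theta'}$.

Under $P_{\theta'}$, the empirical block distributions converge a.s. to those of the stationary HMM carried by one of the recurrent classes. Under $P_0$, they converge to those of $P_0$. So $P_0$ has order at most $k$, a contradiction.

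By dominated convergence, each $\theta$ therefore has a neighbourhood $\mathcal O$ with $E\sup_{\mathcal O}\log\bar g(X_1^b)<-bh$. Kingman's theorem gives $\lim n^{-1}\sup_{\mathcal O}\log\bar g(X_1^n)<-h$ a.s. Finitely many such neighbourhoods cover $\Theta_k$. □
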